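# From Frames to SAT Calls: The Carathéodory Number of Λ-PDR's Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Sagiv, Shoham and Wilcox explained the overapproximation in property-directed reachability (PDR) through an idealized algorithm, Λ-PDR, which can converge in exponentially fewer frames than exact forward reachability. This paper asks when convergence in few frames, to a short invariant, makes inference efficient.

For propositional systems over $n$ variables, the answer depends on a parameter $\kappa$ of the set $\mathcal B_k$ of $k$-backward reachable states. It is the Carathéodory number of the monotone hull, and it equals 1 exactly when $\mathcal B_k$ is a cube. Suppose that Λ-PDR converges by frame $s$, and let $T=1+\kappa+\dots+\kappa^s$. A deterministic variant of PDR then finds an invariant in $O(n^2PT)$ SAT calls, where $P$ counts the minimal lemmas of all the frames. A randomized algorithm, given $T$ and $L$, needs $T\cdot\mathrm{poly}(n,k,L)$ expected calls, where $L$ is the size of the last frame alone, written with lemmas that exclude states of $\mathcal B_k$.

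The base $\kappa$ is optimal. For every set of bad states that is not a cube, padded with zeros, there are systems with $s$ short frames on which every algorithm that accesses the transition relation only through positive occurrences in SAT calls needs $\Omega(\kappa^s)$ such occurrences. With two bad states, even a white-box algorithm with a SAT oracle cannot run in polynomial time unless the polynomial hierarchy collapses.

## 1 Introduction

IC3/PDR [Bradley 2011; Eén et al. 2011] is among the most successful algorithms for inferring inductive invariants, yet few theorems account for its performance. Feldman et al. [2022] identified one principle behind it. They defined Λ-PDR, which learns every lemma that blocks a $k$-backward reachable state, and showed that it performs abstract interpretation in a domain derived from Bshouty's [1995] monotone theory. This abstraction can replace exponentially many steps of the system by a few frames.

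Their analysis counts frames. The cost of building the frames, and complexity results for PDR, were left as future work. Feldman and Shoham [2022] later implemented Λ-PDR efficiently when the backward reachable states are given as a few cubes and certain monotonizations have short DNF representations. PDR, however, works with clauses, and a short CNF may have only exponentially long DNFs.

We study the basic question that remains: *if Λ-PDR converges in few frames to a short invariant, can an invariant be found with few SAT calls?*

The answer comes from monotonizing the backward reachable states themselves. Let $\kappa$ be the largest DNF size of such a monotonization. Suppose that Λ-PDR converges by frame $s$, and put $T=1+\kappa+\dots+\kappa^s$. All the following results concern propositional systems.

1. Every state of a frame is generated by at most $\kappa$ states of the preceding post-image. The number $\kappa$ is 1 exactly for cubes, and can be exponentially smaller than the number of cubes in $\mathcal B_k$ (§4).

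2. A deterministic variant of PDR that blocks counterexamples to generalization finds a CNF invariant in $O(n^2PT)$ SAT calls, in every execution. Here $P$ is the total number of minimal lemmas in Λ-PDR's frames (§5).

3. The intermediate frames need not be short. If the last frame is a conjunction of lemmas of total size $L$, each excluding a state of $\mathcal B_k$, then a randomized algorithm that is given $T$ and $L$ finds an invariant in $T\cdot\mathrm{poly}(n,k,L)$ expected SAT calls. Its output is a circuit. When $\mathcal B_k$ is a cube, the bound is polynomial in $n$, $k$, $s$ and the CNF size of the last frame (§6).

4. For every set of bad states that is not a cube, padded with zeros, some systems with short frames force a cost of $\Omega(\kappa^s)$ in a black-box model that includes PDR's queries and bounded model checking. For two bad states we also prove white-box hardness, assuming that the polynomial hierarchy does not collapse (§7).

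5. Standard PDR does not meet the upper bounds. It can need exponentially many lemmas in every execution although $\kappa=s=1$ and $P=5$ (§8).

## 2 Overview

### 2.1 Frames Measure Depth

A state $\sigma$ enters the next frame of Λ-PDR when no lemma can exclude it. This happens when, for every $b\in\mathcal B_k$, the smallest cube containing $\sigma$ and $b$ also contains a state of the post-image. Feldman et al. [2022] call such a state a *protector*.

Only the states $b$ nearest to $\sigma$ matter, and there are at most $\kappa$ of them. Each protector comes from a state of the previous frame, which has protectors of its own. Membership in frame $s$ is therefore witnessed by a tree of depth $s$ and branching $\kappa$. The number of frames measures the depth of this tree. We show that the worst-case number of SAT calls is governed by its size.

### 2.2 Exploiting the Abstraction

Our first algorithm explores these trees on demand. When a state obstructs a generalization, the algorithm either finds its tree or learns a lemma of Λ-PDR that excludes it. The skip-counter of Feldman et al. [2022, §2] has $\kappa=1$, $s=3$ and $P=O(n)$. The algorithm is thus polynomial on it, although the system's diameter is exponential.

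Intermediate frames can be much longer than the invariant. In an example of Feldman et al. [2022, §9], a middle frame is a majority function and the last frame is a single clause. Our second algorithm builds no frames. It samples short candidates from the abstract domain and looks for a transition that refutes many of them. If there is none, a state with a small tree must belong to almost all the candidates. A state on which the candidates disagree substantially can then be safely excluded.

### 2.3 Two Bad States Compute a Conjunction

Let $B=\{01,10\}$. The state $00$ belongs to the monotone hull of $\{11,01,10\}$ with respect to $B$. It leaves the hull if either $01$ or $10$ is removed. The hull thus acts as an AND gate with inputs $01$ and $10$ and output $00$. Every set $B$ that is not a cube provides such a gate, with $\kappa$ inputs.

Our lower bound starts from a counter that gets stuck at a hidden value $z<\kappa^s$. Every invariant reveals $z$. We attach $s$ layers of gates that determine, for all $x$ in parallel, whether the counter reaches $x$. Λ-PDR evaluates one layer per frame. An algorithm that examines transitions through a SAT solver still rules out only one value of $z$ per transition.

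## 3 Preliminaries

**Transition systems.** A state is a valuation of $n\ge1$ Boolean variables. We identify formulas with the sets they define. A system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, and we assume $\mathit{Bad}\neq\emptyset$. We write $\delta(S)$ for the post-image of $S$, and $\underline\delta(S)=S\cup\delta(S)$. An *inductive invariant* is a set $I$ with $\mathit{Init}\subseteq I$, $\delta(I)\subseteq I$ and $I\cap\mathit{Bad}=\emptyset$. The set $\mathcal B_k$ consists of the states that reach $\mathit{Bad}$ in at most $k$ steps.

**The monotone theory.** The *interval* $[\sigma,b]$ is the smallest cube containing the states $\sigma$ and $b$. Define
$$\mathcal M_b(\varphi)=\{\sigma : [\sigma,b]\cap\varphi\neq\emptyset\},\qquad \mathrm{MHull}_B(\varphi)=\bigcap_{b\in B}\mathcal M_b(\varphi).$$
The span $\mathrm{MSpan}(B)$ consists of the conjunctions of clauses that each exclude a state of $B$.

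**Fact 3.1** [Feldman et al. 2022, §4–5]. *$\mathrm{MHull}_B(\varphi)$ is the conjunction of all clauses that are implied by $\varphi$ and exclude a state of $B$. It is the least member of $\mathrm{MSpan}(B)$ that contains $\varphi$.*

We also use two facts about monotone functions [Quine 1954]. A smallest DNF has one term per minimal true point, and a monotone CNF contains all the prime implicates of the function it defines.

**Λ-PDR.** For a bound $k$, the frames of Λ-PDR are
$$\mathcal F_0=\mathit{Init},\qquad \mathcal F_{i+1}=\mathrm{MHull}_{\mathcal B_k}(\underline\delta(\mathcal F_i)).$$
We say that Λ-PDR *converges by frame* $s\ge1$ if $\mathcal F_s$ is an inductive invariant. A *minimal lemma* of $\mathcal F_i$, for $i\ge1$, is a prime implicate of $\mathcal F_i$ that excludes a state of $\mathcal B_k$. By Fact 3.1, these are exactly the prime implicates of $\underline\delta(\mathcal F_{i-1})$ that exclude a state of $\mathcal B_k$.

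**SAT-based algorithms.** A *SAT-based algorithm* knows $\mathit{Init}$ and $\mathit{Bad}$. It accesses $\delta$ only through SAT calls on formulas or circuits in which copies of $\delta$ occur positively. The solver returns a model or reports that there is none. The *cost* of a run is the total number of copies of $\delta$ in its calls. Thus a relative inductiveness check costs 1, and an unrolling of length $j$ costs $j$.

## 4 The Carathéodory Number of the Monotone Hull

In this section we determine how many protectors a state can need. Throughout, $B$ is a nonempty set of states.

**Definition 4.1 (Nearest States).** Let $\mathrm{Near}(\sigma,B)$ be the set of $b\in B$ such that $[\sigma,b]\cap B=\{b\}$. Define
$$\kappa(B)=\max_\sigma|\mathrm{Near}(\sigma,B)|.$$

Order states by inclusion of the sets of variables on which they differ from $\sigma$. Then $\mathrm{Near}(\sigma,B)$ is the set of minimal elements of $B$, and $\mathcal M_\sigma(B)$ is the upward closure of $B$. Hence
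$$\kappa(B)=\max_\sigma|\mathcal M_\sigma(B)|_{\rm dnf}.$$

**Lemma 4.2.**

1. *$\sigma\in\mathrm{MHull}_B(\varphi)$ iff $[\sigma,b]$ meets $\varphi$ for every $b\in\mathrm{Near}(\sigma,B)$.*
2. *$\kappa(B)$ is the Carathéodory number of the hull: the least $c$ such that, for all $\varphi$, each state of $\mathrm{MHull}_B(\varphi)$ lies in the hull of at most $c$ states of $\varphi$.*
3. *$\kappa(B)\le|B|_{\rm dnf}$, and $\kappa(B)=1$ iff $B$ is a cube.*

*Proof.* (1) Every interval $[\sigma,b]$ with $b\in B$ contains some $b'\in\mathrm{Near}(\sigma,B)$, and therefore contains $[\sigma,b']$.

(2) By (1), one state of $\varphi$ per nearest state suffices. Conversely, take $\varphi=\mathrm{Near}(\sigma,B)$. Its hull contains $\sigma$. For each $b\in\varphi$, the interval $[\sigma,b]$ meets $\varphi$ only in $b$, so no state of $\varphi$ can be omitted.

(3) A cube has exactly one state nearest to $\sigma$, the projection of $\sigma$ onto it. A nearest state of a union of cubes is also nearest within its own cube. This gives the inequality.

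Now suppose $\kappa(B)=1$. Let $\sigma$ lie in the smallest cube containing $B$, and let $b'$ be its only nearest state. For each variable, some $b\in B$ agrees with $\sigma$ on it. Since $b'\in[\sigma,b]$, so does $b'$. Thus $\sigma=b'\in B$, and $B$ is a cube. ∎

**Example 4.3.** Let $B$ be the states of odd parity. The nearest states of an even state are its $n$ neighbors. Hence $\kappa(B)=n$, whereas $|B|_{\rm dnf}=2^{n-1}$.

In §5 and §6 we write $\kappa=\kappa(\mathcal B_k)$ and $T_i=1+\kappa+\dots+\kappa^i$, with $T_{-1}=0$ and $T=T_s$.

## 5 An Upper Bound via Counterexamples to Generalization

In this section we give a variant of PDR, Algorithm 1, that learns only lemmas of Λ-PDR, and learns them on demand. It needs no knowledge of $\kappa$, $s$ or $P$.

**Theorem 5.1.** *Suppose that Λ-PDR with bound $k$ converges by frame $s$. Let $P$ be the sum of the numbers of minimal lemmas of $\mathcal F_1,\dots,\mathcal F_s$. Then every execution of Algorithm 1 returns an inductive invariant with at most $P$ clauses after $O(n^2PT)$ SAT calls. Each call contains at most $\max(k,1)$ copies of $\delta$.*

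```
Algorithm 1: Lazy-Λ-PDR(Init, δ, Bad, k)
  G[0] ← Init;  G[i] ← true for all i ≥ 1;  N ← 1
  while some σ ∈ G[N] is bad or has a successor outside G[N]:
      if not Block(σ, N): N ← N + 1
  return G[N]

Block(σ, i):                                  // called with σ ∈ G[i]
  if i = 0: return false
  for b ∈ Near(σ, B_k):
      d ← [σ, b]
      if not Meets(d, i):
          for each literal l of d, in any order:
              if not Meets(d without l, i): d ← d without l
          G[i] ← G[i] ∧ ¬d
          return true
  return false

Meets(d, i):
  while some σ ∈ G[i−1] lies in d or has a successor in d:
      if not Block(σ, i−1): return true
  return false
```

The set $\mathrm{Near}(\sigma,\mathcal B_k)$ is computed with $O(n\kappa)$ SAT calls. Ask for a state $b\in\mathcal B_k$ such that $[\sigma,b]$ contains none of the nearest states found so far. For each variable in turn on which $b$ differs from $\sigma$, try to replace $b$ by a state of $\mathcal B_k\cap[\sigma,b]$ that agrees with $\sigma$ on that variable. The result is a new nearest state. Repeat until the first query is unsatisfiable. These are the only calls that unroll $\delta$.

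**Outline.** We first show that Block decides membership in the frames of Λ-PDR, and then count its calls. We write $G_i$ for `G[i]`.

**Lemma 5.2.** *At all times $\mathcal F_i\subseteq G_i$, and all calls of the two procedures terminate. Meets$(d,i)$ returns true iff $d$ meets $\underline\delta(\mathcal F_{i-1})$. Block$(\sigma,i)$ returns false if $\sigma\in\mathcal F_i$. Otherwise it returns true and adds to $G_i$ a new minimal lemma of $\mathcal F_i$ that excludes $\sigma$.*

*Proof.* We use induction on $i$. For $i=0$ we have $\sigma\in G_0=\mathcal F_0$. Let $i\ge1$.

The loop of Meets terminates because each successful call to Block shrinks $G_{i-1}$. If Meets returns true, its last state $\sigma$ belongs to $\mathcal F_{i-1}$, so $d$ meets $\underline\delta(\mathcal F_{i-1})$. If it returns false, then $d$ misses $\underline\delta(G_{i-1})\supseteq\underline\delta(\mathcal F_{i-1})$.

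By Lemma 4.2(1), Block therefore returns false iff $\sigma\in\mathcal F_i$. Otherwise its final cube $d$ contains $\sigma$ and $b$ and misses $\underline\delta(\mathcal F_{i-1})$. A literal that could not be dropped at its turn cannot be dropped later, because the cube only grows. So $\neg d$ is a minimal lemma of $\mathcal F_i$, and adding it preserves $\mathcal F_i\subseteq G_i$. It is new, because $\sigma\in G_i$ at the start of the call and nested calls change only lower frames. ∎

*Proof of Theorem 5.1.* Suppose $N=s$. A state of $\mathcal F_s$ is not bad, and its successors lie in $\mathcal F_s\subseteq G_s$. So the main loop selects only states outside $\mathcal F_s$, and Block succeeds on them. Thus $N\le s$ throughout, and at most $P$ calls of Block succeed. The main loop therefore terminates. Its result contains $\mathcal F_N\supseteq\mathit{Init}$, and so is an inductive invariant.

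Arrange the calls of Block by nesting. A call of Meets makes at most one failed call of Block, its last. Hence a failed call of Block has at most $\kappa$ failed children, and a successful one has at most $\kappa+n$. The main loop makes fewer than $s$ failed calls, all at levels below $s$.

The failed calls thus form at most $R=(\kappa+n)P+s$ trees, with branching at most $\kappa$ and roots at levels below $s$. Each tree has at most $T_{s-1}$ nodes, of which at most $T_{s-2}$ have positive level.

Each call of Block is triggered by one SAT call. At a positive level it also uses $O(n\kappa)$ calls for the nearest states, and at most $n+1$ unsatisfiable calls in Meets. The total is
$$O\big(n\kappa P+R\,(T_{s-1}+n\kappa T_{s-2})\big)=O(n\kappa P+nRT_{s-1}).$$
Each of $\mathcal F_1,\dots,\mathcal F_s$ excludes $\mathit{Bad}$ and so has a minimal lemma. Hence $s\le P$ and $R\le3n\kappa P$. The bound follows from $\kappa T_{s-1}\le T$. ∎

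## 6 An Upper Bound via Voting

In this section we remove the dependence on the intermediate frames.

A *guarded circuit* is an $\wedge/\vee$ circuit whose inputs are literals that are all false in one state of $\mathcal B_k$, its *guard*. A clause that excludes a state of $\mathcal B_k$ is an example. By distributivity, every conjunction of guarded circuits belongs to $\mathrm{MSpan}(\mathcal B_k)$.

**Theorem 6.1.** *Suppose that Λ-PDR with bound $k$ converges by frame $s$, and that $\mathcal F_s$ is a conjunction of guarded circuits of total size at most $L$. Given $k$, $L$ and $T$, a randomized SAT-based algorithm returns an inductive invariant, as a circuit, and never errs. Its expected number of SAT calls and its expected cost are $T\cdot\mathrm{poly}(n,k,L)$. Its expected time outside the solver is polynomial in $T,n,k,L$ and the size of the system.*

Any upper bound on $T$ may be used in place of $T$.

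**Corollary 6.2.** *Suppose that $\mathcal B_k$ is a cube and Λ-PDR converges by frame $s$. Given $k$, $s$ and $|\mathcal F_s|_{\rm cnf}$, an inductive invariant can be found with expected cost $\mathrm{poly}(n,k,s,|\mathcal F_s|_{\rm cnf})$.*

*Proof.* Here $T=s+1$. A clause excludes a state of the cube $\mathcal B_k$ iff it contains no literal of that cube. Hence $\mathcal F_s$ is closed under making literals of the cube false. Deleting these literals from any implicate of $\mathcal F_s$ therefore leaves an implicate. Applying this to a smallest CNF gives $L=O(n|\mathcal F_s|_{\rm cnf})$. ∎

**Outline.** We show that each state of $\mathcal F_s$ is forced by few initial states and transitions (§6.1). We then give an algorithm for any class of candidates with this property (§6.2).

### 6.1 Derivations

An *example* is an initial state, a transition or a bad state. A set $J$ *violates* an initial state that it omits, a transition that leaves it, and a bad state that it contains. The inductive invariants are the sets that violate no example.

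**Definition 6.3.** A set $I$ is *$t$-derivable* in a class $\mathcal C$ if every $\sigma\in I$ has a set $E_\sigma$ of at most $t$ examples such that each $J\in\mathcal C$ that omits $\sigma$ violates a member of $E_\sigma$.

**Lemma 6.4.** *The frame $\mathcal F_i$ is $2T_i$-derivable in every class $\mathcal C\subseteq\mathrm{MSpan}(\mathcal B_k)$.*

*Proof.* Put $t_0=1$ and $t_{i+1}=\kappa(t_i+1)$, so that $t_i=\kappa^i+T_i-1\le2T_i$. We show by induction that $\mathcal F_i$ is $t_i$-derivable. An initial state is its own example.

Let $\sigma\in\mathcal F_{i+1}$. By Lemma 4.2(2), $\sigma\in\mathrm{MHull}_{\mathcal B_k}(S)$ for some $S\subseteq\underline\delta(\mathcal F_i)$ with $|S|\le\kappa$. Each $\tau\in S$ equals a state $\rho\in\mathcal F_i$ or is a successor of one. Let $E_\sigma$ collect the sets $E_\rho$ and the transitions $(\rho,\tau)$ used. It has at most $\kappa(t_i+1)$ members. A set $J\in\mathcal C$ that violates none of them contains $S$. By Fact 3.1 it contains $\sigma$. ∎

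### 6.2 Inference from Short Derivations

Let $\mathcal C=\{J_w\}$ be a class with descriptions $w\in\{0,1\}^\beta$. We assume circuits that test whether $w$ is a valid description and whether $\sigma\in J_w$. The algorithm samples descriptions by the isolation technique of Valiant and Vazirani [1986].

**Lemma 6.5.** *Given a circuit for a nonempty set $V\subseteq\{0,1\}^\beta$, an expected $O(\beta)$ SAT calls suffice to sample from $V$ so that no element has probability above $16(\beta+1)/|V|$.*

*Proof.* Choose $j\in\{1,\dots,\beta+1\}$ and an affine map $h:\mathbb F_2^\beta\to\mathbb F_2^j$, both uniformly. Two SAT calls determine whether exactly one $w\in V$ has $h(w)=0$. If so, return it. Otherwise repeat.

One value of $j$ satisfies $2|V|\le2^j<4|V|$. For this value a trial succeeds with probability at least $|V|2^{-j}(1-|V|2^{-j})\ge1/8$. So each trial succeeds with probability at least $1/(8(\beta+1))$.

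Fix $w\in V$ and $j$. We may assume $|V|\ge2$. The values of $h$ are 3-wise independent. Given $h(w)=0$, the number of other zeros in $V$ therefore has mean $\mu=(|V|-1)2^{-j}$ and variance at most $\mu$. By Chebyshev's inequality, a trial returns $w$ with probability at most $2^{-j}/\mu\le2/|V|$. Dividing by the success probability gives the claim. ∎

**Algorithm 2: Vote$(\mathcal C,t)$.** Let $r=112tn$, and let $V$ be the set of valid descriptions. Repeat the following round.

1. Draw candidates $J_1,\dots,J_r$ independently from $V$ by Lemma 6.5. All are *active*.
2. While more than $3r/4$ candidates are active and some example is violated by at least $r/(8t)$ active candidates, deactivate those candidates. Also remove from $V$ all descriptions that violate the example.
3. If at most $3r/4$ candidates are active, start the next round.
4. If some state $\sigma$ is contained in at least $r/8$ active candidates and omitted by at least $r/8$, remove from $V$ all descriptions that contain $\sigma$. Start the next round.
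5. Return the set $H$ of states omitted by fewer than $r/8$ active candidates.

Each search in steps 2 and 4 is one SAT call. The set $V$ is stored as the validity circuit conjoined with the constraints imposed so far.

**Lemma 6.6.** *If $\mathcal C$ contains an inductive invariant $I$ that is $t$-derivable in $\mathcal C$, then Algorithm 2 returns an inductive invariant after an expected $O(tn\beta^3)$ SAT calls.*

*Proof.* *The output is correct.* At step 5, a state of $H$ is omitted by fewer than $r/8$ active candidates. A state outside $H$ is contained in fewer than $r/8$. An example involves at most two states. So an example violated by $H$ is violated by more than $3r/4-2r/8=r/2$ active candidates. Step 2 has ruled this out.

*The descriptions of $I$ stay in $V$.* Step 2 keeps them, since $I$ violates no example. At step 4, every example is violated by fewer than $r/(8t)$ active candidates. Each $\sigma\in I$ is then omitted by fewer than $r/8$ active candidates, because each of those violates a member of $E_\sigma$. So the state selected in step 4 lies outside $I$.

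*The set $V$ shrinks quickly.* Step 2 makes at most $2t$ iterations. Hence every round that does not return imposes, among its constraints, a list of at most $2t$ that together remove at least $r/8$ of the samples. There are at most $2\cdot2^n+4^n\le2^{3n}$ possible constraints. Padding by repetition, there are at most $2^{6tn}$ lists.

Fix a list that removes a part of $V$ of sampling probability below $1/32$. The probability that it removes at least $r/8$ samples is at most
$$\binom r{r/8}32^{-r/8}\le(e/4)^{r/8}\le2^{-r/16}=2^{-7tn}.$$
By a union bound, with probability at least $1/2$ the round either returns or removes a part of sampling probability at least $1/32$. By Lemma 6.5, such a part has at least $|V|/(512(\beta+1))$ elements.

Since $1\le|V|\le2^\beta$, the expected number of rounds is $O(\beta^2)$. Given any history, a round uses an expected $O(r\beta)$ SAT calls. ∎

*Proof of Theorem 6.1.* Let a description list circuits of total size at most $L$. For each circuit, it also lists a guard and an execution of length at most $k$ from that guard to $\mathit{Bad}$. Then $\beta=\mathrm{poly}(n,k,L)$, and validity is tested with at most $kL$ positive copies of $\delta$. The resulting class lies in $\mathrm{MSpan}(\mathcal B_k)$ and contains $\mathcal F_s$. Apply Lemmas 6.4 and 6.6 with $t=2T$.

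Each round adds $O(t)$ constraints to $V$, and the number of rounds has a geometric tail beyond $O(\beta^2)$. The expected total size of the queries is therefore polynomial. ∎

**Remark 6.7 (Other domains).** Lemma 6.4 uses only that the hull is a best abstraction with Carathéodory number $\kappa$. It holds for any abstract domain over Boolean states with this property, and Lemma 6.6 is independent of the domain. The height of the lattice plays no role.

## 7 A Matching Lower Bound

In this section we show that the factor $\kappa^s$ is necessary for every shape of $\mathit{Bad}$ other than a cube.

**Theorem 7.1.** *Let $B\subseteq\{0,1\}^m$ be nonempty and not a cube. Write $\kappa=\kappa(B)=q^p$ for positive integers $q,p$ (one can always take $p=1$). Let $s\ge1$ and $Z=\kappa^s$. There are systems $(\mathit{Init},\delta_z,\mathit{Bad})$, for $0\le z<Z$, over $n=m+s+1+spq$ variables and with $\mathit{Bad}=B\times\{0\dots0\}$, such that the following hold.*

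1. *For every $z$ and every $k\le Z$, Λ-PDR converges by frame $s$. After a fixed change of polarities, each of $\mathcal F_1,\dots,\mathcal F_s$ is a monotone CNF with at most $1+s^2p+s\kappa(sp+1)$ clauses. The frame $\mathcal F_s$ has $O(s^2p)$ clauses.*
2. *Let $z$ be uniform, and let the solver return lexicographically least models. Any SAT-based algorithm, even randomized and computationally unbounded, outputs an inductive invariant at cost at most $Q$ with probability at most $(Q+1)/Z$. In particular, an algorithm that always succeeds has expected cost at least $(\kappa^s-1)/2$ for some $z$.*

For $k=0$ these systems have $\kappa(\mathcal B_0)=\kappa$, and $P$ and $L$ are polynomial in $m$, $s$ and $\kappa$. Also $T\le2\kappa^s$. For every fixed $B$, Theorems 5.1 and 6.1 are therefore tight up to a factor polynomial in $s$.

**Example 7.2.** Take $B=\{01,10\}$. There are two bad states and $n=3s+3$ variables. Λ-PDR converges in fewer than $n/3$ frames, each with at most $n^2$ clauses. Inference costs $\Omega(2^{n/3})$.

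**Example 7.3.** Take $B=\{(y,\neg y):y\in\{0,1\}^p\}$, for which $\kappa=2^p$, and let $q=2$ and $s=1$. Then $n=4p+2$. The frame $\mathcal F_1$ is already an inductive invariant with $O(n)$ clauses. Inference costs $\Omega(2^{n/4})$.

**Outline.** We construct the systems (§7.1), compute their frames (§7.2), and bound what SAT calls reveal about them (§7.3). We then remove the black-box restriction (§7.4).

### 7.1 The Systems

By Lemma 4.2(3), $\kappa\ge2$. Change polarities so that $0^m$ has $\kappa$ nearest states in $B$, and read vectors in $\{0,1\}^m$ as sets. These nearest states are the inclusion-minimal members $a_0,\dots,a_{\kappa-1}$ of $B$. They are pairwise incomparable, and hence nonempty.

**States.** The numbers $x,y,z$ range over $\{0,\dots,Z-1\}$. We write $x_\ell$ for the $\ell$th base-$\kappa$ digit of $x$, with $x_1$ least significant. A state is a triple $(u,\lambda,W)$, stored as bit vectors, where

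- $u\subseteq\{1,\dots,m\}$;
- $\lambda\subseteq\{1,\dots,s+1\}$ is a set of levels;
- $W=(W_1,\dots,W_{sp})$, with each $W_h\subseteq\{0,\dots,q-1\}$.

Let $\mathrm{box}(W)$ be the set of numbers whose $h$th base-$q$ digit lies in $W_h$ for every $h$. We write $\langle u,\ell,x\rangle$ for the state with $\lambda=\{\ell\}$ and $\mathrm{box}(W)=\{x\}$. A state is bad if $u\in B$ and all the other sets are empty.

**Gates.** For $1\le\ell\le s$, gate $(\ell,x)$ has the *inputs* $\langle a_j,\ell,x\rangle$ and the *output* $\langle\emptyset,\ell,x\rangle$. For $0\le\ell\le s$ put
$$Y_\ell=\{x\ge z:\lfloor x/\kappa^\ell\rfloor=\lfloor z/\kappa^\ell\rfloor\}.$$
Thus $Y_0=\{z\}$ and $Y_s=\{x:x\ge z\}$. The output of gate $(\ell,x)$ will enter the frames exactly when $x\notin Y_\ell$.

For $j\le x_\ell$, let $\mathrm{ch}(\ell,x,j)$ be the largest $y\le x$ that has $y_\ell=j$ and agrees with $x$ on all higher digits. Then
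$$\mathrm{ch}(\ell,x,j)\in Y_{\ell-1}\iff x\in Y_\ell\text{ and }j=z_\ell.\tag{1}$$
To see this, let $y=\mathrm{ch}(\ell,x,j)$. If $y\in Y_{\ell-1}$, then $y$ agrees with $z$ from digit $\ell$ upward, and $x\ge y\ge z$. Conversely, the right side of (1) makes $z$ one of the numbers over which the maximum is taken.

**Initial states.** There are three kinds:

- all states with $|\lambda|\ge2$, one of which we fix and call $\iota$;
- the states $\langle u,\ell,x\rangle$ with $\ell\le s$ and $u$ contained in no $a_j$;
- the inputs $\langle a_j,\ell,x\rangle$ with $j>x_\ell$.

**Transitions.** The relation $\delta^*$ has three kinds of transitions, some of them labeled.

- *Gate transitions.* For $j\le x_\ell$ and $y=\mathrm{ch}(\ell,x,j)$, a transition enters $\langle a_j,\ell,x\rangle$. If $\ell\ge2$, it comes from $\langle\emptyset,\ell-1,y\rangle$. If $\ell=1$, it comes from $\iota$ and has label $y$.
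- *Counter transitions.* For every $u$ and $x$, a transition with label $x$ enters $\langle u,s,x\rangle$. It comes from $\langle\emptyset,s,x-1\rangle$ if $x\ge1$, and from $\iota$ if $x=0$.
- *Delay transitions.* There is a path $\langle\emptyset,s,Z-1\rangle\to\langle\emptyset,s+1,0\rangle\to\dots\to\langle\emptyset,s+1,Z-1\rangle$. Its last state has a transition to every bad state.

No transition receives two different labels. The only overlap is at $\langle a_0,1,0\rangle$ when $s=1$, and there both labels are 0. The relation $\delta_z$ is obtained from $\delta^*$ by deleting the transitions with label $z$.

For $k\le Z$, the set $\mathcal B_k$ consists of $\mathit{Bad}$ and possibly some states of level $s+1$.

### 7.2 The Frames

Fix $z$ and $k\le Z$. For a family $X=(X_{\ell,j})$ of sets of numbers, let $G(X)$ consist of the states that satisfy none of the following conditions:

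- **(a)** $\lambda\subseteq\{s+1\}$;
- **(b)** $\lambda\subseteq\{\ell\}$ for some $\ell\le s$, and $\mathrm{box}(W)=\emptyset$;
- **(c)** $\lambda\subseteq\{\ell\}$, $u\subseteq a_j$ and $\mathrm{box}(W)\subseteq X_{\ell,j}$, for some $\ell\le s$ and some $j$.

An input $\langle a_j,\ell,x\rangle$ belongs to $G(X)$ iff $x\notin X_{\ell,j}$. An output $\langle\emptyset,\ell,x\rangle$ belongs to $G(X)$ iff $x\notin\bigcup_jX_{\ell,j}$.

**Lemma 7.4.** *If $\mathit{Init}\subseteq\varphi\subseteq G(X)$ and $\varphi$ contains every input that belongs to $G(X)$, then $\mathrm{MHull}_{\mathcal B_k}(\varphi)=G(X)$.*

*Proof.* Let $\sigma\notin G(X)$. In cases (a) and (b), choose any bad state. In case (c), choose the bad state with first component $a_j$. The whole interval between $\sigma$ and this bad state satisfies the same condition, and so misses $\varphi$. Hence $\sigma$ is outside the hull.

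Now let $\sigma=(u,\lambda,W)\in G(X)$. If $|\lambda|\ge2$, then $\sigma$ is initial. Otherwise $\lambda=\{\ell\}$ with $\ell\le s$, and $\mathrm{box}(W)\ne\emptyset$. The interval from $\sigma$ to a state of level $s+1$ contains the initial state $(u,\{\ell,s+1\},W)$.

It remains to consider a bad state, with first component $b$. Choose $j$ with $a_j\subseteq b$, and put $v=u\cup b$. The interval from $\sigma$ to this bad state contains $\langle v,\ell,x\rangle$ for every $x\in\mathrm{box}(W)$. If $v$ is contained in none of $a_0,\dots,a_{\kappa-1}$, these states are initial. Otherwise incomparability gives $v=a_j$, and so $u\subseteq a_j$. Since (c) fails for $\sigma$, some $x\in\mathrm{box}(W)$ lies outside $X_{\ell,j}$. For this $x$, the input $\langle a_j,\ell,x\rangle$ is in $\varphi$. ∎

For $i\ge0$ define
$$X^i_{\ell,j}=\begin{cases}Y_\ell&\text{if }\ell\le i\text{ and }j=z_\ell,\\ \emptyset&\text{if }\ell\le i\text{ and }j\ne z_\ell,\\ \{x:x_\ell\ge j\}&\text{if }i<\ell<s,\\ \{x:x_s\ge j,\ x\ge\min(i,z)\}&\text{if }i<\ell=s.\end{cases}$$

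**Lemma 7.5.** *$\mathcal F_i=G(X^i)$ for every $i\ge1$.*

*Proof.* The sets $X^i_{\ell,j}$ decrease with $i$, starting from $\{x:x_\ell\ge j\}$. Hence $\mathit{Init}\subseteq G(X^0)\subseteq G(X^1)\subseteq\cdots$. Neither $\mathit{Init}$ nor $G(X^0)$ contains an output.

By induction, $\mathcal F_{i-1}$ is contained in $G(X^{i-1})$ and has the same outputs. At level $\ell$, these outputs are:

- those with $x\notin Y_\ell$, if $\ell<i$;
- none, if $i\le\ell<s$;
- those with $x<\min(i-1,z)$, if $i\le\ell=s$.

In particular, no delay transition starts in $\mathcal F_{i-1}$. By (1), the gate transitions from $\mathcal F_{i-1}$ reach exactly the inputs $\langle a_j,\ell,x\rangle$ with $\ell\le i$, $j\le x_\ell$ and $x\notin X^i_{\ell,j}$. The counter transitions reach exactly the states $\langle u,s,x\rangle$ with $x<\min(i,z)$ if $i\le s$, and with $x<z$ if $i>s$. All these states belong to $G(X^i)$. So $\varphi=\underline{\delta_z}(\mathcal F_{i-1})$ satisfies $\mathit{Init}\subseteq\varphi\subseteq G(X^i)$.

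Consider an input $\langle a_j,\ell,x\rangle$ with $x\notin X^i_{\ell,j}$. If $j>x_\ell$, it is initial. If $j\le x_\ell$ and $\ell\le i$, a gate transition reaches it. In the remaining case $\ell=s$ and $x<\min(i,z)$, so a counter transition reaches it. Lemma 7.4 now applies. ∎

*Proof of Theorem 7.1(1).* Since $X^{s+1}=X^s$, we have $\mathcal F_{s+1}=\mathcal F_s$. This frame contains $\mathit{Init}$ and excludes $\mathit{Bad}$ by (a). It is therefore an inductive invariant.

We cover the complement of each frame by cubes that only require certain bits to be 0. Condition (a) needs one cube, and (b) needs $s^2p$.

For (c), each nonempty $X^i_{\ell,j}$ fixes some base-$q$ digits and requires a block of other consecutive digits to form a number at least some $c$. A nonempty box lies in this set iff $W_h$ has only the prescribed value at each fixed digit, and one of the following holds within the block:

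- $\min W_h\ge c_h$ for all $h$;
- for some $h$, $\min W_h>c_h$, and $\min W_{h'}\ge c_{h'}$ for all more significant $h'$.

This gives at most $sp+1$ cubes of the required form. Any empty boxes that they cover are already excluded by (b). There are at most $s\kappa$ nonempty sets $X^i_{\ell,j}$, and only $s$ when $i=s$. ∎

### 7.3 What SAT Calls Reveal

*Proof of Theorem 7.1(2).* Under $\delta_z$, the state $\langle\emptyset,s,x\rangle$ is reachable when $x<z$, and reaches $\mathit{Bad}$ when $x\ge z$. So no set is an inductive invariant for two values of $z$.

Fix the algorithm's random choices. Run it against $\delta^*$ for as long as its cost is at most $Q$. Each returned model evaluates each copy of $\delta$ at one pair of states. Call $z$ *touched* if one of these pairs is a transition with label $z$. At most $Q$ values are touched.

Let $z$ be untouched. Since $\delta_z\subseteq\delta^*$ and $\delta$ occurs positively, every model of a query under $\delta_z$ is a model under $\delta^*$. Unsatisfiable queries thus stay unsatisfiable. Each returned model is still a model under $\delta_z$, and so is still the least one. The run against $\delta_z$ is therefore identical up to cost $Q$.

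This common run succeeds for at most one $z$. So at most $Q+1$ values of $z$ lead to success at cost at most $Q$. Averaging over the random choices gives the probability bound. The expected cost of an algorithm that always succeeds is then at least $\sum_{Q=0}^{Z-1}(1-(Q+1)/Z)=(Z-1)/2$. ∎

### 7.4 White-Box Algorithms

**Theorem 7.6.** *Consider the systems over $n$ variables with two bad states on which Λ-PDR with $k=0$ converges by frame $n$, each frame after $\mathcal F_0$ being a monotone CNF with at most $n^2$ clauses. Suppose that a randomized polynomial-time algorithm with a SAT oracle, given the formulas of any such system, outputs a circuit for an inductive invariant with probability at least $1/2$. Then $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

*Proof.* We decide a sentence $\exists x\forall e.\,\psi(x,e)$ with $x\in\{0,1\}^s$. Conjoin to $\psi$ a random affine constraint on $x$, chosen as in Lemma 6.5. If the sentence is true, then with probability at least $1/(8(s+1))$ exactly one witness $z$ remains.

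Take $\delta^*$ for $B=\{01,10\}$, and add $e$ to the state. The variables $e$ are unconstrained in initial states and in the post-state of every transition. Bad states require $e=0$. A transition with label $x$ is enabled only if $\neg\psi(x,e)$ holds for the pre-state value of $e$. The resulting formulas have polynomial size.

Suppose that $z$ is the only witness. A label is then enabled for some $e$ iff it differs from $z$. So the post-image of a set that does not depend on $e$ is its post-image under $\delta_z$, with $e$ unconstrained. An interval meets such a set iff the two meet after $e$ is projected away, so hulls are also unaffected. The frames are thus those of Example 7.2, and the assumed algorithm applies.

Let $H$ be any inductive invariant of this system. If $x<z$, then $H$ contains $\langle\emptyset,s,x\rangle$ with every value of $e$. If $x\ge z$, it cannot, since it would then contain every later counter state and finally a bad state. Binary search with SAT calls therefore recovers $z$ from $H$.

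Run the assumed algorithm with a polynomial time limit, and carry out this search. Accept only if a last SAT call confirms $\forall e.\,\psi(z,e)$. False sentences are never accepted, and repetition amplifies the success probability on true ones. Thus $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$.

The implication from $\mathrm{NP}\subseteq\mathrm{BPP}$ to $\mathrm{PH}\subseteq\mathrm{BPP}$ [Zachos 1988] relativizes. It gives $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^P$. ∎

## 8 Between Lazy-Λ-PDR and PDR

Algorithm 1 blocks states that need not be backward reachable. Standard PDR does not, and we now show that Theorem 5.1 fails for it.

We use only the following properties of PDR, as presented by Feldman et al. [2022, §2]. Inductive generalization and the pushing of lemmas preserve them.

- Each frame after the initial one is a conjunction of lemmas that hold in $\mathit{Init}$, and the output is such a frame.
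- Each frame contains the post-image of the preceding one.
- Each lemma is created by blocking a backward reachable state $\sigma$, and is a subclause of $\neg\sigma$. Each blocking creates one lemma.
- A bad state without successors is blocked at most once per frame.
- A new frame is opened only when the last one excludes $\mathit{Bad}$.

**Theorem 8.1.** *For every $m\ge1$ there is a system over $m+5$ variables with $\kappa=s=1$ and $P=5$ for $k=0$, on which every execution of PDR learns at least $2^{m-1}$ lemmas.*

*Proof.* States are triples $(f,g,y)$ with $f\in\{0,1\}$, $g\in\{0,1\}^4$ and $y\in\{0,1\}^m$. The initial states have $f=0$ and $g=0000$. The only bad state is $b=(1,1111,0^m)$. Call a state $(1,0000,y)$ *even* or *odd* according to the parity of $y$. Call a state a *$j$-source* if $f=0$ and $g_j$ is the only nonzero bit of $g$.

Every source has a transition to every even state, and every odd state has a transition to $b$. There are no other transitions. Then $\mathit{Init}$ is an inductive invariant, and its five unit clauses all exclude $b$. Hence $\mathcal F_1=\mathit{Init}$, which gives the stated parameters.

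Stop PDR when it terminates or when frame 3 first excludes $b$, whichever happens first. The backward reachable states are $b$ and the odd states. A lemma from an odd state must contain $\neg f$ in order to hold in $\mathit{Init}$, so it excludes no source. A lemma from $b$ must contain $\neg f$ or some $\neg g_j$, so it excludes $j$-sources for at most one $j$. At most three lemmas have come from $b$. Some source therefore belongs to every frame after the initial one.

If PDR has terminated, its output contains all even states and no odd state. Otherwise the same holds for frame 2, because frame 1 contains a source and frame 3 excludes $b$. A clause that holds in all even states excludes at most one odd state. So this frame has at least $2^{m-1}$ lemmas. ∎

## 9 Related Work

**The complexity of Λ-PDR.** Feldman et al. [2022] introduced the hull, protectors, and a hypertransition system whose width is the number of cubes in $\mathcal B_k$. They also noted the resemblance to Carathéodory's theorem. Lemma 4.2 identifies the exact number, and §5–7 show that it controls the worst-case cost of inference.

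The closest algorithmic result is that of Feldman and Shoham [2022]. They compute a monotonization in time polynomial in its DNF size, and obtain a bound for Λ-PDR in terms of monotonizations of $\delta$. Our enumeration of nearest states is essentially their procedure applied to $\mathcal B_k$. Our upper bounds assume neither short DNFs nor a decomposition of $\mathcal B_k$ into cubes. Example 7.2 shows that short CNF frames cannot replace short DNFs in a polynomial bound, even for two cubes.

**The fence condition.** Polynomial inference is known when the boundary of the invariant is reachable in few concrete steps. This holds for short monotone invariants [Feldman et al. 2021] and for invariants with both a short CNF and a short DNF [Feldman and Shoham 2022]. When $\mathcal B_k$ is a single state, a polynomial bound as in Corollary 6.2 can also be obtained by applying the former result to the abstract transition system of Feldman et al. [2022, §6].

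Feldman et al. [2022, §8] showed that reaching the boundary in few *abstract* steps suffices for Λ-PDR to converge. Example 7.2 shows that it does not suffice for efficient inference, even for short monotone invariants.

**Lower bounds.** Lahiri and Qadeer [2009] and Feldman et al. [2020] proved $\Sigma_2^P$-hardness of inferring invariants of restricted form or size. The latter also proved exponential black-box lower bounds. Our use of a counter that searches for a hidden witness follows this line of work. The new ingredient is the layer of gates, which retains hardness under the promise of fast abstract convergence. Their wiring is a standard parallel prefix network [Ladner and Fischer 1980].

**Counterexamples to generalization.** Blocking states that obstruct generalization was introduced by Hassan et al. [2013] and extended to their predecessors by Su et al. [2025]. Gurfinkel and Ivrii [2015] block may-counterexamples in order to push lemmas. Algorithm 1 uses the recursion of the first two works without a limit, and restricts its lemmas to the monotone span. The restriction is what makes it follow Λ-PDR rather than exact reachability.

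**Learning with a SAT oracle.** Algorithm 2 builds on the halving algorithm [Littlestone 1988] and its implementation by sampling with an NP oracle [Bshouty et al. 1996]. Its three kinds of examples are those of ICE learning [Garg et al. 2014]. A transition does not label either of its states, so it need not refute many candidates even when it refutes their majority. Short derivations supply the missing labels in step 4.

## 10 Conclusion

This paper has related the number of frames of Λ-PDR to the cost of invariant inference. When Λ-PDR converges by frame $s$ to an invariant with a short guarded representation, a cost of $1+\kappa+\dots+\kappa^s$ suffices, up to polynomial factors. For SAT-based algorithms, the exponential dependence is necessary for every shape of the bad states other than a cube. In this worst-case sense, fast abstract convergence guarantees efficient inference exactly for cubes.

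The upper bounds count SAT calls and do not bound the time spent inside the solver. They are achieved by algorithms that differ from standard PDR, as §8 shows they must be. It remains open whether Theorem 6.1 can be achieved deterministically, or with an invariant in CNF.
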